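# Extensive chaos in adaptive phase oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two adaptively coupled phase oscillators can behave chaotically, and it is natural to ask what becomes of this chaos in a large network. We prove that the all-to-all adaptive Kuramoto model exhibits extensive chaos. At fixed parameters and for all large $N$, it has an attracting set on which the number of positive Lyapunov exponents, the entropy and the dimension are all of order $N$. A number of exponents proportional to $N$ stay bounded away from zero, and the entropy bound applies to almost every initial condition in an open set. The result holds for every continuous positive frequency density on a compact interval and every adaptation rate. It requires a learning rule close to the symmetric Hebbian one, a large ratio of adaptivity to frequency width, and an adaptivity that is large in terms of this ratio and the adaptation rate. The exactly symmetric rule is included, although its two-oscillator dynamics is planar. In the states that we construct, most oscillators form frequency clusters. A small fixed fraction librates around one cluster, and the coupling weights of each of these oscillators carry their own chaotic motion.

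> When the connections in a network learn from the activity of its nodes, every node acquires a memory. We show that this memory can make a fixed fraction of the phase oscillators in an arbitrarily large network individually chaotic. The simplest Hebbian rule suffices if it is strong enough. The frequency distribution need not be designed, because the required structure is stored in the initial condition.

## I. Introduction

Adaptive networks couple the dynamics of their nodes to that of their links [1]. Phase oscillators with plastic coupling strengths are a basic example [2]. Jüttner and Martens [3] introduced a version in which one parameter, the adaptivity $a$, measures the distance from the classical Kuramoto model. For $N=2$ they found planar dynamics under symmetric adaptation and numerical evidence of chaos under asymmetric adaptation. They asked whether such complex dynamics survives in larger systems.

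A strong form of this question asks for *extensive* chaos, in which entropy and attractor dimension grow in proportion to $N$ at fixed parameters [4,5]. There is an obstacle. A phase oscillator is one-dimensional, and the influence of any one partner on it is of order $1/N$. In the incoherent classical model, the largest Lyapunov exponent is indeed found to decay like $1/N$ or $(\ln N)/N$ [6].

For adaptive networks, simulations show chaos under anti-Hebbian learning [7,8], in adaptive chimeras [9], and in the slow dynamics of three oscillators [10]. The authors of Ref. [10] describe a proof of such slow chaos as an open challenge. Existence and stability results are available for frequency clusters [11,12]. In other settings, extensive chaos has been observed in networks of Kuramoto populations [13] and derived for random neural networks [14]. The classical rigorous constructions start from units that are already chaotic [15]. We know of no earlier proof of extensive chaos in an adaptive phase oscillator network.

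We give such a proof for the model of Ref. [3]. It uses a probe oscillator, which feels the network without acting on it, a device familiar from the study of cluster stability [9,16]. We lock the probe to one cluster and let other clusters drift past it. For suitable cluster sizes, many of the probe's weights become marginally stable at once. Their slow interaction can reproduce a hyperbolic attractor, and a large network can accommodate a number of probes proportional to $N$.

Section II introduces the model and states the theorem. Section III treats the reduced equations, the clusters and a single probe. Section IV passes to networks of $N$ oscillators, and Sec. V discusses the scope of the result. The Appendix constructs the chaos in the reduced equations.

## II. Model

### A. General model

The phases $\phi_l\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and weights $\kappa_{lm}\in\mathbb R$, $1\le l,m\le N$, obey

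$$
\begin{aligned}
\dot\phi_l&=\sigma\Omega_l+\frac1N\sum_{m=1}^N\kappa_{lm}\sin(\phi_m-\phi_l+\alpha),\\
\dot\kappa_{lm}&=\varepsilon\big(1+a\cos(\phi_l-\phi_m+\beta)-\kappa_{lm}\big).
\end{aligned}\tag{1}
$$

Here $\sigma>0$ is the frequency width. We assume that $\Omega_l\in[-3,3]$ and that the empirical distribution of $\Omega_1,\dots,\Omega_N$ converges weakly to a density $g$. This covers regularly placed quantiles and, almost surely, independent samples. Other compact intervals reduce to this one by rescaling $\sigma$ and passing to a rotating frame. Let $\varphi_t$ be the flow of (1).

**Theorem 1.** *Let $g$ be continuous and positive on $[-3,3]$. There is $P_0>0$, and for every $\varepsilon>0$ and $P_1>P_0$ there is $a_0$, such that the following holds whenever*

$$
a\ge a_0,\qquad P_0\le a/\sigma\le P_1 .
$$

*There are constants $f,c,C,\tau>0$, independent of $N$, such that for $|\alpha|,|\beta|\le\tau$ and all sufficiently large $N$, the flow maps a nonempty compact set $\mathcal U_N$ into its own interior. With $n=\lfloor fN\rfloor$, the attracting set $\Lambda_N=\bigcap_{t\ge0}\varphi_t(\mathcal U_N)$ has these properties.*

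1. *It has a dominated splitting $E\oplus E^u$, where $E^u$ has dimension $n$ and is uniformly expanded at rate at least $c$. In particular, every ergodic measure on $\Lambda_N$ has $n$ Lyapunov exponents that are at least $c$. At most $CN$ exponents are nonnegative.*
2. *For Lebesgue almost every $x\in\mathcal U_N$, every weak limit $\mathfrak m$ of $T^{-1}\sum_{t=0}^{T-1}\delta_{\varphi_t(x)}$ has Kolmogorov–Sinai entropy $cn\le h_{\mathfrak m}(\varphi_1)\le CN$.*
3. *Its Hausdorff dimension satisfies $n\le\dim_H\Lambda_N\le CN$.*

### B. Rescaled model

We take $\alpha=\beta=0$ until Sec. IV. Set

$$
P=a/\sigma,\qquad \rho=a^{-1/2},\qquad \eta=\varepsilon P,\qquad k_{lm}=\kappa_{lm}/a .
$$

With a prime denoting the derivative with respect to $\sigma t$, the model reads

$$
\begin{aligned}
\phi_l'&=\Omega_l+\frac PN\sum_m k_{lm}\sin(\phi_m-\phi_l),\\
k_{lm}'&=\eta\rho^2\big(\rho^2+\cos(\phi_m-\phi_l)-k_{lm}\big).
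\end{aligned}\tag{2}
$$

We regard $P$ as the total mass of the population.

### C. Expanding traps

A *trap* of a smooth vector field is a compact set with nonempty interior, given by finitely many smooth inequalities $V_i\le0$, such that $V_i'<0$ at each of its points with $V_i=0$.

A trap is *expanding with rate* $c>0$ if it carries a smooth field $Q$ of nondegenerate quadratic forms, each with exactly one positive square, such that

$$
Q'-2cQ\quad\text{is positive definite.}\tag{3}
$$

Here $Q'$ is the derivative along the variational equation. This is the quadratic form approach to hyperbolicity [17,18]. Expanding traps persist under $C^1$-small perturbations.

We also use traps in spaces of bounded functions. There we require a bounded set, Lipschitz functions $V_i$, and a negative upper bound for the upper right derivative of $V_i$ where $V_i=0$. Quadratic forms are then measured in $L^2$, and positive definiteness is uniform.

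## III. Analysis

### A. Reduced model

The slow weights of a probe will be shown to follow the system

$$
\begin{aligned}
Z'&=\mu-2Z^2+\sum_{j=1}^M d(\Delta_j)K_j^2,\\
K_j'&=h(\Delta_j)-\nu_jK_j+b(\Delta_j)ZK_j ,
\end{aligned}\tag{4}
$$

where

$$
d(\Delta)=-2(1+\Delta^2)(1+\Delta),\qquad
b(\Delta)=2\frac{\Delta^2-1}{\Delta^2+1},\qquad
h(\Delta)=1+\frac{2-\Delta}{\sqrt2\,\Delta}.\tag{5}
$$

The variable $Z$ describes the weight to the cluster that holds the probe. The variable $K_j$ describes the weight to a cluster with relative frequency $\Delta_j$.

**Proposition 2.** *There are $M\ge1$, real numbers $\mu,\nu_1,\dots,\nu_M$, and rationally independent $\Delta_1,\dots,\Delta_M$ with $1<|\Delta_j|<1.01$, such that (4) has an expanding trap $\mathcal U_0$.*

The proof is in the Appendix. We fix these numbers, the form $Q$ and its rate $c_0$. The remaining choices are made in this order: a small cluster width $\chi$, a large $P$, a small $\rho$, small $\tau$ and $f$, and a large $N$.

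### B. Frequency clusters

#### 1. Choice of the clusters

We decompose $Pg=\sum_jg_j$ into finitely many densities. Each $g_j$ is supported on an interval of length at most $2\chi$ and is bounded away from zero there. Let $p_j$ be its mass and $\Delta_j$ its mean frequency.

We label cluster $j$ by an interval $I_j$ of length $p_j$. On it, $\Omega$ is the quantile function of $g_j$, which is continuous. On the disjoint union $I$ of these intervals we consider

$$
\begin{aligned}
\phi_l'&=\Omega_l+\int_I k_{lm}\sin(\phi_m-\phi_l)\,dm,\\
k_{lm}'&=\eta\rho^2\big(\rho^2+\cos(\phi_m-\phi_l)-k_{lm}\big).
\end{aligned}\tag{6}
$$

All masses will lie in $[1,5]$. For small $\chi$, the implicit function theorem gives a unique small continuous profile $s=O(\chi)$, with zero mean on each $I_j$, such that

$$
\Omega_l+\frac12\int_{I_j}\sin 2(s_m-s_l)\,dm=\Delta_j\qquad(l\in I_j).\tag{7}
$$

Indeed, the integral has zero mean in $l$, and its contribution to the linearization at $s=0$ is $-p_js$. For $j\ne0$, define an operator on functions on $I_j$ by

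$$
(\mathcal L_jY)_l=\operatorname{Re}\frac{\int_{I_j}e^{\mathrm i(s_m-s_l)}Y_m\,dm}{2(1+\mathrm i\Delta_j)}-Y_l .\tag{8}
$$

At $\chi=0$ it has the eigenvalue $p_j/(2+2\Delta_j^2)-1$ on constants, and equals $-1$ on functions of zero mean. We use three kinds of clusters.

*Host.* The density $g_0$ is uniform on $[-\chi,\chi]$, with $p_0=2$ and $\Delta_0=0$. By uniqueness, $s$ is odd about the midpoint of $I_0$.

*Active clusters.* For $1\le j\le M$, the density $g_j$ is uniform on $[\Delta_j-\chi,\Delta_j+\chi]$. By the implicit function theorem we can choose
$$p_j=2(1+\Delta_j^2)+O(\chi+\rho)$$
so that the leading eigenvalue of $\mathcal L_j$ is exactly $-\rho\nu_j$. Thus $3.9<p_j<4.05$.

*Inert clusters.* Choose $P_0$ so large that $Pg-\sum_{j=0}^Mg_j\ge Pg/2$ for $P\ge P_0$. Cut this remainder into slices with masses in $(1.9,1.98)$ inside $[-\frac13,\frac13]$, and with masses in $(2.1,2.2)$ outside. After increasing $P_0$, this is possible with slices of length at most $2\chi$ and more than six slices in each of the three regions.

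These choices give

$$
q_{ij}:=\frac{p_ip_j}{2\big(p_i^2+(\Delta_j-\Delta_i)^2\big)}\le0.97\quad(i\ne j),
\qquad
\frac{p_j}{2(1+\Delta_j^2)}\le0.99\quad(j\text{ inert}).\tag{9}
$$

To check the first bound, use $q_{ij}\le p_j/(2p_i)$ unless $p_i\le2$ and $j$ is active. In that case $|\Delta_j-\Delta_i|\ge2/3$, so $q_{ij}\le 4.05\cdot1.9/[2(1.9^2+4/9)]<0.95$.

We also arrange that

$$
\sum_j v_j\Delta_j\ne0\quad\text{for integer }v\ne0\text{ with }\sum_jv_j=0,\ \ \sum_j|v_j|\le6.\tag{10}
$$

If $v$ involves no inert slice, this follows from Proposition 2. Otherwise, one of the three regions has a cut separating a slice with $v_j\neq0$ from one with $v_j=0$. Moving this cut changes the sum strictly monotonically. Hence generic cuts satisfy (10) at $\rho=0$.

The same cuts work for small $\rho$ and nearby $P$. All estimates below are therefore locally uniform in $P$, and by compactness one upper bound on $\rho$ will serve for all $P\in[P_0,P_1]$.

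#### 2. Reduction

Let $\theta=(\theta_j)$ be the cluster phases, $\langle\cdot\rangle$ the average over $\theta$, and $\partial=\sum_j\Delta_j\partial_{\theta_j}$. We write $\partial^{-1}F$ for the zero-mean solution of $\partial G=F-\langle F\rangle$. It is applied only to trigonometric polynomials whose nonzero harmonics are covered by (10).

Constants in $O(\chi)$ do not depend on $P$ or $\eta$. Constants in $O(\rho^r)$ may depend on both. In differential equations, an $O(\rho^r)$ term is bounded in the supremum norm on bounded sets, and its derivative obeys the same bound as an operator in both $L^\infty$ and $L^2$. These derivative bounds follow from Taylor's formula, because our expressions consist of smooth pointwise operations and integrals over $I$.

**Lemma 3.** *For $\chi$ below an absolute constant and $\rho$ sufficiently small, (6) has a trap $\mathcal U_c$ with angle coordinates $\theta$ in which*

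$$
\phi_l=\theta_j+s_l+\rho^2\Phi_l(\theta)+O(\rho^4)\quad(l\in I_j),\qquad
\theta'=\Delta+\rho^2\Delta^{(1)}+O(\rho^4).\tag{11}
$$

*Here $\Delta^{(1)}$ is constant and $\Phi$ is a trigonometric polynomial with continuous coefficients. For active $j$, the part of $\Phi$ with harmonics $\pm(\theta_j-\theta_0)$ is*

$$
-\frac{p_j}{\Delta_j}\cos(\theta_j-\theta_0)+O(\chi)\ \text{ on }I_0,\qquad
\frac{2}{\Delta_j}\cos(\theta_j-\theta_0)+O(\chi)\ \text{ on }I_j.\tag{12}
$$

*The trap carries a positive definite form $H$ with $H'\le C\rho^4H$, where $C$ is independent of $\rho$.*

*Proof.* For $l\in I_i$ and $m\in I_j$, put $\psi_{lm}=\theta_j+s_m-\theta_i-s_l$ and $D=\partial^{-1}\cos\psi$. Let $\Pi$ replace a function by its mean on each cluster. Introduce $U$, with $\Pi U=0$, and $W$ by

$$
\phi_l=\theta_i+s_l+\rho^2U_l,\qquad k=\langle\cos\psi\rangle+\rho^2(W+\eta D).
$$

Define

$$
(AU)_l=\int_{I_i}\cos^2(s_m-s_l)(U_l-U_m)\,dm,\qquad
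(BW)_l=\int_IW_{lm}\sin\psi_{lm}\,dm,
$$

and $F=B(W+\eta D)$. The operator $A$ is symmetric and $\Pi A=0$. On zero-mean functions on $I_i$ it equals $p_i+O(\chi)$, in both norms. Using (7), we obtain

$$
\begin{aligned}
\theta'&=\Delta+\rho^2\Pi F+O(\rho^4),\\
U'&=-AU+(1-\Pi)F+O(\rho^2),\\
W'&=\eta\rho^2G+O(\rho^4),
\end{aligned}
$$

where

$$
G_{lm}=1-W_{lm}-\eta D_{lm}-(U_m-U_l)\sin\psi_{lm}-\Pi F\cdot\nabla_\theta D_{lm}.
$$

Write $U=U^0+S$, with $U^0=(A+\partial)^{-1}(1-\Pi)F$. Then replace $\theta$ by $\theta-\rho^2\partial^{-1}\Pi F$ and $W$ by $W-\eta\rho^2\partial^{-1}(G|_{U=U^0})$. In the new variables,

$$
\begin{aligned}
\theta'&=\Delta+\rho^2\langle\Pi F\rangle+O(\rho^4),\\
S'&=-AS+O(\rho^2),\\
W_{lm}'&=\eta\rho^2\big[\bar G_{lm}(W)-(S_m-S_l)\sin\psi_{lm}\big]+O(\rho^4).
\end{aligned}\tag{13}
$$

Integration by parts in $\theta$ gives

$$
\bar G_{lm}=1-W_{lm}-\big\langle\big((\mathcal TF)_m-(\mathcal TF)_l\big)\sin\psi_{lm}\big\rangle,
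$$

where $\mathcal T=(A+\partial)^{-1}(1-\Pi)+\partial^{-1}\Pi$.

#### 3. Stability analysis

The map $\bar G$ is affine. Write its linear part as $\mathcal K-1$, with $\mathcal K=\mathcal K_1+\mathcal K_2$ according to the two terms of $\mathcal T$. We claim that $e^{t(\mathcal K-1)}$ decays exponentially in both norms.

Since $\mathcal K$ takes values in symmetric kernels, it suffices to consider symmetric $W$. Different pairs of clusters produce different harmonics. Hence $\mathcal K_1$ and $\mathcal K_2$ preserve each block $(I_i\times I_j)\cup(I_j\times I_i)$.

At $s=0$, the operator $\mathcal K_1$ vanishes on the diagonal blocks. For $i\neq j$ we have

$$
\big\langle\sin\psi\;(p_i+\partial)^{-1}\sin\psi\big\rangle=\frac{p_i}{2(p_i^2+(\Delta_j-\Delta_i)^2)}.
$$

So on $I_i\times I_j$, the operator $\mathcal K_1$ is $q_{ij}$ times the projection onto zero-mean functions of $l$, plus $q_{ji}$ times the projection onto zero-mean functions of $m$. These projections are mutually orthogonal and have supremum norm at most $2$. Restoring $s$ changes $\mathcal K_1$ by $O(\chi)$ with an absolute constant, because $(A+\mathrm i\omega)^{-1}(1-\Pi)$ is bounded uniformly in real $\omega$. By (9), for small $\chi$ we have $(W,\mathcal K_1W)\le0.98\|W\|_2^2$, and $e^{t(\mathcal K_1-1)}$ decays in $L^\infty$.

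The operator $\mathcal K_2$ may be large, since it contains the divisors $\Delta_j-\Delta_i$. However, $\sin\psi_{lm}$ is antisymmetric and $\partial^{-1}$ is skew, so

$$
(W,\mathcal K_2W)=2\big\langle(BW,\partial^{-1}\Pi BW)\big\rangle=0 .
$$

This proves decay in $L^2$. As $\mathcal K_2$ maps $L^2$ boundedly into $L^\infty$, Duhamel's formula gives decay in $L^\infty$. The claim follows.

Consequently $\bar G(W)=(\mathcal K-1)(W-W_*)$ for a continuous kernel $W_*$. Choose norms equivalent to the supremum norm in which $e^{-tA}(1-\Pi)$ and $e^{t(\mathcal K-1)}$ contract exponentially with prefactor one. By (13), the inequalities

$$
\|S\|\le C_1\rho^2,\qquad \|W-W_*\|\le C_2\rho^2
$$

define a trap if $C_1$, and then $C_2$, is large. On it, (11) holds with $\Phi=\mathcal TB(W_*+\eta D)$.

The function $BD$ contains only the harmonics $0$ and $\pm2(\theta_j-\theta_i)$. It therefore does not contribute to $\bar G$ on the block of the host and an active cluster, where $(1-\mathcal K)W_*=1$. This block has no small divisor, and $\mathcal K1=0$ on it when $s=0$. Hence $W_*=1+O(\chi)$ there, which gives (12).

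Finally, let $\|W\|_\circ^2=\int_0^\infty\|e^{t(\mathcal K-1)}W\|_2^2\,dt$ and

$$
H=|\delta\theta|^2+\rho^{-2}\|\delta W\|_\circ^2+C_3\|\delta S\|_2^2 .
$$

Put $r=\|\delta W\|_2+\|\delta S\|_2$. Since $S=O(\rho^2)$ on the trap, linearizing (13) gives

$$
\begin{aligned}
H'\le{}&-\eta\|\delta W\|_2^2-C_3\|\delta S\|_2^2+C\|\delta W\|_2\|\delta S\|_2\\
&+C(1+C_3)\rho^2(|\delta\theta|+r)r+C\rho^4|\delta\theta|^2,
\end{aligned}
$$

with $C$ independent of $C_3$. For large $C_3$, the first line is at most $-\eta r^2/4$. For small $\rho$, Young's inequality then gives $H'\le C'\rho^4|\delta\theta|^2$. ∎

### C. A single probe oscillator

A probe with frequency $\Omega_*$ obeys

$$
\begin{aligned}
\phi'&=\Omega_*+\int_Ik_m\sin(\phi_m-\phi)\,dm,\\
k_m'&=\eta\rho^2\big(\rho^2+\cos(\phi_m-\phi)-k_m\big),
\end{aligned}\tag{14}
$$

where the clusters move in $\mathcal U_c$. In this subsection, variations and derivative bounds refer to the probe variables only.

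**Lemma 4.** *For $\chi$ sufficiently small, independently of $P$ and $\eta$, and $\rho$ sufficiently small, there is $\Omega_*\in(0,2)$ for which the joint system (6), (14) has a trap $\mathcal U_p$ over $\mathcal U_c$. It carries a nondegenerate form $Q_p$ in the probe variations that has one positive square and satisfies (3) with rate $c_*=c_0\eta\rho^3$.*

#### 1. Reduction

*Proof.* We place the probe at the edge of the host's locking range, at phase distance $\pi/4$. Put

$$
x_m=\theta_j+s_m-\theta_0-\pi/4\qquad(m\in I_j).
$$

Since $s$ is odd on $I_0$ and $p_0=2$,

$$
\int_{I_0}\cos^2x=\int_{I_0}\sin^2x=1,\qquad R:=-\int_{I_0}\sin x\cos x=1+O(\chi).
$$

Set $\Omega_*=R+\rho^2(\mu_*+\Delta_0^{(1)})$, with $\mu_*$ to be chosen, and write

$$
\phi=\theta_0+\frac\pi4+\rho u,\qquad
k=\langle\cos x\rangle+\rho Y+\eta\rho^2\partial^{-1}\cos x .
$$

By (11), $\phi_m-\phi=x_m-\rho u+\rho^2\Phi_m+O(\rho^4)$. Expanding (14) gives

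$$
\begin{aligned}
u'&=-u+\int_IY\sin x+\rho\mathcal R+O(\rho^2),\\
Y'&=\eta\rho^2\Big[u\sin x-Y+\rho\big(1-\tfrac12u^2\cos x-\Phi\sin x+T\big)+O(\rho^2)\Big],
\end{aligned}
$$

where $T=-(\eta+\Delta^{(1)}\!\cdot\nabla_\theta)\partial^{-1}\cos x$ has zero average, and

$$
\mathcal R=\mu_*+\frac R2u^2-u\int_IY\cos x+\int_{I_0}\Phi\cos^2x+\eta\int_I\sin x\;\partial^{-1}\cos x .
$$

Define

$$
u_0=(1+\partial)^{-1}\int_IY\sin x,\qquad u_1=(1+\partial)^{-1}\big(\mathcal R|_{u=u_0}\big),
$$

and write $u=u_0+\rho u_1+\rho^{3/2}w$. Both $Y'$ and $\theta'-\Delta$ are $O(\rho^2)$, so

$$
w'=-w+O(\rho^{1/2}).\tag{15}
$$

As in (13), we subtract from $Y$ the result of applying $\partial^{-1}$ to the terms of order $\rho^2$ and $\rho^3$ in $Y'$. This creates errors of order $\rho^4$ and leaves

$$
Y'=\eta\rho^2\big[\mathcal LY+\rho\,\mathcal G(Y)+O(\rho^{3/2})\big],\tag{16}
$$

with

$$
\mathcal LY=\langle u_0\sin x\rangle-Y,\qquad
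\mathcal G=1+\big\langle u_1\sin x-\tfrac12u_0^2\cos x-\Phi\sin x\big\rangle .
$$

The operator $\mathcal L$ acts on each cluster separately. On $I_0$ it equals $e_0(e_0,\cdot)-1$, where $e_0=-\sin x$ has unit norm, so its kernel is spanned by $e_0$. On the other clusters it is (8). For active $j$, let $e_j$ be the eigenfunction with mean $1$ and eigenvalue $-\rho\nu_j$. By (9), for small $\chi$ the semigroup $e^{t\mathcal L}$ decays exponentially in both norms on the spectral complement of $e_0,\dots,e_M$, uniformly in small $\rho$.

Write

$$
Y=Ze_0+\sum_{j=1}^MK_je_j+\rho^{1/2}Y_s,
$$

with $Y_s$ in this complement. Then (16) becomes

$$
(Z,K)'=\eta\rho^3\big[X(Z,K)+O(\rho^{1/2})\big],\qquad
Y_s'=\eta\rho^2\big[\mathcal LY_s+O(\rho^{1/2})\big].\tag{17}
$$

The field $X$ consists of the terms $-\nu_jK_j$ and the spectral projection of $\mathcal G(Ze_0+\sum K_je_j)$.

#### 2. Coefficients of the reduced model

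In $u_0$ and $\mathcal R$, each factor $K_j$ carries a harmonic $\pm(\theta_j-\theta_0)$, and $Z$ carries none. After averaging, the $Z$-component of the projection therefore contains only a constant, $Z^2$ and the squares $K_j^2$. The $K_j$-component contains only a constant and $ZK_j$.

The parameter $\mu_*$ enters only the constant in the $Z$-component, with coefficient $-1$. We choose it to make this constant equal to $\mu$. It remains bounded as $\rho\to0$.

All other coefficients involve only the host and at most one active cluster. In particular, $\Phi$ enters them only through (12). They are thus within $O(\chi)+O(\rho)$ of their values at $\chi=\rho=0$, which we now compute.

In that limit, $e_0=1/\sqrt2$, $e_j=1$, $p_j=2(1+\Delta_j^2)$, and $x$ equals a single angle $x_j$ on $I_j$. We have

$$
u_0=-Z+v,\qquad v=2\sum_jK_j(\sin x_j-\Delta_j\cos x_j),
$$

$$
\mathcal R=\tfrac32Z^2-2Zv+\tfrac12v^2+(Z-v)\sum_jp_jK_j\cos x_j+\Phi|_{I_0}+\cdots,
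$$

where the omitted terms affect only the constant already fixed. Since $\langle v^2\rangle=\sum_jp_jK_j^2$, the $Z$-component is, up to that constant,

$$
-\langle\mathcal R\rangle-\tfrac12\langle u_0^2\rangle=-2Z^2-\sum_jp_j(1+\Delta_j)K_j^2 .
$$

For the $K_j$-component we use (12) and $\theta_j-\theta_0=x_j+\pi/4$:

$$
\begin{aligned}
\langle u_1\sin x_j\rangle&=\frac{\langle\mathcal R(\sin x_j+\Delta_j\cos x_j)\rangle}{1+\Delta_j^2}
=\big(b(\Delta_j)+\Delta_j\big)ZK_j+\frac{1-\Delta_j}{\sqrt2\,\Delta_j},\\
-\tfrac12\langle u_0^2\cos x_j\rangle&=-\Delta_jZK_j,\\
-\langle\Phi|_{I_j}\sin x_j\rangle&=\frac1{\sqrt2\,\Delta_j}.
\end{aligned}
$$

Adding these terms and $1$ gives $h(\Delta_j)+b(\Delta_j)ZK_j$. Hence the limit of $X$ is (4).

#### 3. Stability analysis

For small $\chi$ and $\rho$, the set $\mathcal U_0$ and the form $Q$ give an expanding trap for $X$, with uniform margins. Choose a norm equivalent to the supremum norm in which $e^{t\mathcal L}$ contracts $Y_s$. By (15) and (17), the conditions

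$$
(Z,K)\in\mathcal U_0,\qquad \|Y_s\|\le1,\qquad |w|\le1
$$

define a trap over $\mathcal U_c$. Put

$$
Q_p=Q(\delta Z,\delta K)-\rho\int_0^\infty\|e^{t\mathcal L}\delta Y_s\|_2^2\,dt-\rho^3(\delta w)^2 .
$$

Writing $Q'_X$ for the derivative along $X$, we find

$$
\rho^{-3}(Q_p'-2c_*Q_p)\ge\eta(Q_X'-2c_0Q)+\eta\|\delta Y_s\|_2^2+2(\delta w)^2-C\rho^{1/2}\|(\delta Z,\delta K,\delta Y_s,\delta w)\|^2 .
$$

This is positive definite for small $\rho$. ∎

## IV. Networks of $N$ oscillators

We now prove Theorem 1. A probe expands at a rate of order $\rho^3$, whereas perturbations of the clusters grow at a rate at most of order $\rho^4$. Fix $\rho$ so small that Lemmas 3 and 4 hold and

$$
H'\le c_*H .\tag{18}
$$

From here on, constants may depend on $\rho$ but not on $N$ or $\tau$.

*Assignment of oscillators.* Given $\tau>0$, cut $[-3,3]$ into short intervals. Distribute the oscillators in each interval among sets $\mathcal C_j$, in proportion to the masses that the $g_j$ give to it. Then remove $n=\lfloor fN\rfloor$ oscillators with $|\Omega_l-\Omega_*|\le\tau$, and call this set $\mathcal B$.

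Divide $I_j$ into $|\mathcal C_j|$ equal cells, ordered by frequency. Each $g_j$ is bounded away from zero on its support. So if the intervals are short, $f\le\tau$ is small and $N$ is large, the resulting step function of frequencies is uniformly within $\tau$ of $\Omega$, and $\big|P|\mathcal C_j|/N-p_j\big|\le\tau$.

The variables fall into three groups:

- the *cluster state*, formed by $\phi_l$ and $k_{lm}$ with $l,m\notin\mathcal B$;
- for each $l\in\mathcal B$, the *probe state* $\xi_l=(\phi_l,(k_{lm})_{m\notin\mathcal B})$;
- the *remaining weights* $k_{lm}$ with $m\in\mathcal B$.

We regard the first two as step functions.

*Trapping region.* Define $\mathcal U_N$ by requiring that the cluster state lie in $\mathcal U_c$, that each $\xi_l$ together with the cluster state lie in $\mathcal U_p$, and that the remaining weights lie in $[-3,3]$. This set is compact. The two traps contain balls centered at continuous functions, so $\mathcal U_N$ has nonempty interior for large $N$.

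Allow $|\alpha|,|\beta|\le\tau$. On $\mathcal U_N$, the cluster state satisfies (6) and each probe satisfies (14), up to uniform errors $O(\tau)$. The remaining weights move strictly inward at $\pm3$. For small $\tau$, the flow therefore maps $\mathcal U_N$ into its interior.

*Expansion.* Measure variations by

$$
\|\delta\|^2=\frac1N\sum_l(\delta\phi_l)^2+\frac1{N^2}\sum_{l,m}(\delta k_{lm})^2 .\tag{19}
$$

Up to operators of norm $O(\tau)$, the variational equation is

$$
\begin{aligned}
\delta\phi_l'&=\frac PN\sum_m\big[\delta k_{lm}\sin(\phi_m-\phi_l)+k_{lm}\cos(\phi_m-\phi_l)(\delta\phi_m-\delta\phi_l)\big],\\
\delta k_{lm}'&=-\eta\rho^2\big[\delta k_{lm}+\sin(\phi_m-\phi_l)(\delta\phi_m-\delta\phi_l)\big].
\end{aligned}\tag{20}
$$

Its generator is bounded uniformly in $N$. By the Cauchy–Schwarz inequality, the terms with $m\in\mathcal B$ in the first line have operator norm $O(\sqrt\tau)$. The action of cluster variations on the probe states has the same bound, since the probes have total weight at most $\tau$ in (19).

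Thus, up to $O(\sqrt\tau)$, the cluster variations obey the linearization of (6), and each probe variation obeys that of (14) with the clusters unperturbed. The remaining weights are damped at rate $\eta\rho^2$ and driven boundedly by the phases. Consider

$$
\mathcal Q=\frac1N\sum_{l\in\mathcal B}Q_p(\delta\xi_l)-H-\frac{\gamma}{N^2}\sum_l\sum_{m\in\mathcal B}(\delta k_{lm})^2 .
$$

The coefficients of $H$ and $Q_p$ have bounded derivatives with respect to the state in the supremum norm. The errors in the equations of motion therefore change their time derivatives by $O(\tau)$.

Let $\delta_1$ collect the cluster and probe variations, and $\delta_2$ those of the remaining weights. Lemma 4 and (18) give

$$
\mathcal Q'-2c_*\mathcal Q\ge c_1\|\delta_1\|^2+\gamma\big(2\eta\rho^2\|\delta_2\|^2-C\|\delta_1\|\|\delta_2\|\big)-C\sqrt\tau\,\|\delta\|^2 ,
$$

with $c_1>0$. Choosing first $\gamma$ and then $\tau$ small makes this positive definite, uniformly in $N$.

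It remains to count positive squares after restriction to step functions. At each point, $Q_p$ has a uniformly positive unit vector with $\delta Y_s=\delta w=0$. By the coordinate changes of Sec. III C, its weight component lies in a fixed finite-dimensional space of continuous functions. For large $N$, its step approximation is still positive. Since $Q_p$ is negative definite on the $Q_p$-orthogonal complement of any positive vector, the restricted form is nondegenerate with one positive square. Hence $\mathcal Q$ is nondegenerate with exactly $n$ positive squares.

We use the standard criterion [17,18]: if a linear cocycle over a compact invariant set has a continuous nondegenerate quadratic form with uniformly positive definite derivative, then it is uniformly hyperbolic, and its unstable dimension is the number of positive squares. Apply it to the variational flow multiplied by $e^{-c_*t}$. This gives the splitting and the lower bounds in assertion 1, with $c=\sigma c_*$ in the original time.

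*Entropy and dimension from below.* Crovisier, Yang and Zhang [19] proved the following. Let a $C^1$ diffeomorphism $F$ have a compact invariant set $\Lambda$ with a dominated splitting $E\oplus E'$. For Lebesgue almost every point whose $\omega$-limit set lies in $\Lambda$, every limit $\mathfrak m$ of its empirical measures satisfies

$$
h_{\mathfrak m}(F)\ge\int\log\big|\det DF|_{E'}\big|\,d\mathfrak m .
$$

We apply this to $\varphi_1$, after cutting off the vector field away from $\mathcal U_N$ to work on a compact manifold. The integral is at least $cn$. Moreover, an attracting set contains the strong unstable manifolds of its points, so $\dim_H\Lambda_N\ge n$.

*Upper bounds.* In the metric (19), the symmetric part of the Jacobian is bounded by a constant $C$. Its quadratic form equals $-\eta\rho^2\|\delta\|^2$ on the subspace $\delta\phi=0$, which has codimension $N$. By the min–max principle, all but at most $N$ of its eigenvalues are at most $-\eta\rho^2$. Volumes of dimension $r$ therefore grow at rate at most

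$$
CN-\eta\rho^2\max(r-N,0).
$$

So the number of nonnegative exponents and the sum of the positive exponents are both $O(N)$. Entropy is at most that sum, by Ruelle's inequality [20]. Finally, a compact invariant set on which $r$-volumes contract uniformly has Hausdorff dimension at most $r$ [21]. This gives $\dim_H\Lambda_N=O(N)$ and proves Theorem 1. ∎

## V. Discussion

Complex dynamics occurs in arbitrarily large adaptive Kuramoto networks, and it can be extensive. The two-oscillator system does not predict this. For $\alpha=\beta=0$ its asymptotic dynamics is planar [3], whereas the large network has a number of unstable directions proportional to $N$. The mechanism needs several clusters drifting past an oscillator that is locked to another one.

The chaos resides in the slow weights. With the weights frozen, a probe simply follows its drive, and its phase always stays within $O(a^{-1/2})$ of a fixed offset from the host. The motion is thus a chaotic libration in the terminology of Ref. [3], and an instance of the slow chaos discussed in Ref. [10]. Every orbit in $\Lambda_N$ is unstable, and this persists under small changes of parameters. There are no windows of stable periodic motion inside the trapping region.

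The theorem also limits exact dimension reduction. In this regime, no smooth parametrization by $o(N)$ variables can cover the attractor. Approximate mean-field descriptions of macroscopic quantities remain possible.

The result has clear restrictions. We have not estimated $P_0$ or $a_0$, and the fraction $f$ produced by the proof is very small. The initial conditions form an open set, but we do not show that random initial conditions are likely to reach it. Nor do we show that $\Lambda_N$ is transitive or carries a unique physical measure. It remains open whether extensive chaos can be proved at moderate adaptivity, for frequency distributions with unbounded support, or in the anti-Hebbian regime of Refs. [7,8].

## Appendix: Chaos in the reduced model

We prove Proposition 2 by passing an expanding trap through successively narrower classes of equations. Realizing prescribed vector fields near a degenerate linear system is an established method; see Ref. [22], and Ref. [23] for multiple Hopf points. Step 2 is the usual embedding of a flow into a recurrent network [24]. Notation in this appendix is local, apart from that of (4) and (5).

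**Lemma 5.** *Suppose $X$ has an expanding trap, and let $A$ be a positive diagonal matrix. Consider systems with angle variables $\vartheta$ (possibly absent) of the form*

$$
x'=\lambda\big(X(x)+o(1)\big),\qquad \vartheta'=\omega+\lambda\big(\Theta(x)+o(1)\big),\qquad y'=-Ay+o(1),
$$

*where the errors tend to zero in $C^1$ on compact sets as $\lambda\downarrow0$. For small $\lambda$ they have an expanding trap.*

*Proof.* Take the product of the given trap, the torus and the ball $|y|\le1$. Use the form $Q-\gamma|\delta\vartheta|^2-\lambda|\delta y|^2$ with rate $c\lambda$. After division by $\lambda$, the expression in (3) tends to

$$
Q'-2cQ+2c\gamma|\delta\vartheta|^2-2\gamma\,\delta\vartheta\cdot D\Theta\,\delta x+2\,\delta y\cdot A\,\delta y .
$$

This is positive definite for small $\gamma>0$. ∎

**Step 1: A hyperbolic attractor.** Embed a suspension of the Smale–Williams solenoid in Euclidean space, with contraction in the normal directions. On the attractor, split vectors as $v=v^u+v^{cs}$, where the unstable bundle is one-dimensional. For small $c>0$, the form

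$$
Q(v)=\int_{-\infty}^0e^{-2ct}|D\varphi_tv^u|^2dt-\int_0^\infty e^{-2ct}|D\varphi_tv^{cs}|^2dt
$$

satisfies $Q'-2cQ=|v^u|^2+|v^{cs}|^2$. To make it smooth, approximate it uniformly by a smooth form $\tilde Q$ and average $e^{-2ct}\varphi_t^*\tilde Q$ over a fixed short time interval. A small sublevel set of a smooth Lyapunov function is then an expanding trap. By $C^1$ approximation, some polynomial field $X$ has an expanding trap.

**Step 2: Additive systems.** Powers of linear forms span the polynomials. We can therefore write $X(x)=\sum_{j=1}^nF_j((\ell x)_j)$, where $\ell$ is an injective linear map into $\mathbb R^n$ and each $F_j$ is a vector-valued polynomial of one variable. Let $\Pi$ be a projection onto the range of $\ell$, and consider

$$
r'=\lambda\,\ell\sum_jF_j(r_j)-(1-\Pi)r .
$$

With $r=\ell x+\lambda y$ and $\Pi y=0$, Lemma 5 applies. Hence some system $r_i'=\sum_jF_{ij}(r_j)$ has an expanding trap. After a translation, the trap lies in the open positive orthant.

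There $F_{ij}(r_j)/r_i$ is a smooth function of $r_i^2$ and $r_j^2$. By polynomial approximation, some real linear combination $X_1$ of the fields

$$
r_i^{2p-1}r_j^{2q}\,\partial_{r_i},\qquad i\ne j,\quad p\ge1,\quad q\ge0,\tag{A1}
$$

has an expanding trap in the open positive orthant.

**Step 3: Cascades.** Consider finitely many rates $\nu>0$, each with a chain of variables $w_{\nu,1},\dots,w_{\nu,L_\nu}$, and put $w_{\nu,0}=1$. We claim that for suitable choices, including real coefficients $m_0$ and $m_{\nu,k}$, the system

$$
\begin{aligned}
w_{\nu,k}'&=-\nu w_{\nu,k}+\zeta w_{\nu,k-1},\\
\zeta'&=m_0\zeta+\sum_\nu\sum_{k=1}^{L_\nu}m_{\nu,k}E_{\nu,k},\qquad E_{\nu,k}=\sum_{t=0}^kw_{\nu,t}w_{\nu,k-t},
\end{aligned}\tag{A2}
$$

has an expanding trap.

*Linear part.* Take chains of length one with $\nu=1,\dots,2n-1$, and small, positive, rationally independent $\omega_1,\dots,\omega_n$. By partial fractions, choose the coefficients so that

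$$
s-m_0-\sum_{\nu=1}^{2n-1}\frac{2m_{\nu,1}}{s+\nu}=\frac{\prod_i(s^2+\omega_i^2)}{\prod_{\nu=1}^{2n-1}(s+\nu)} .
$$

Add to $\zeta'$ a term $\lambda\mathcal N$, where $\mathcal N$ is a real combination of the $E_{\nu,k}$ with noninteger $\nu>0$. In eigencoordinates,

$$
\zeta=\sum_i(z_i+\bar z_i),\qquad z_i'=\mathrm i\omega_iz_i+\lambda c_i\mathcal N,\qquad
c_i=\frac{\prod_{\nu=1}^{2n-1}(\nu+\mathrm i\omega_i)}{2\mathrm i\omega_i\prod_{j\ne i}(\omega_j^2-\omega_i^2)} .
$$

Modulo $\pi$, the argument of $c_i$ is $\pi/2+\sum_\nu\arctan(\omega_i/\nu)$. For small $\omega_i$, it follows that

$$
c_i/c_j\notin\mathbb R\qquad(i\ne j).\tag{A3}
$$

*Averaging.* Let $\partial$ denote differentiation along the linear flow of $z$. For $\lambda=0$, the noninteger chains have the invariant graph

$$
W_{\nu,k}=(\nu+\partial)^{-1}(\zeta W_{\nu,k-1}),\qquad W_{\nu,0}=1,
$$

whose components are polynomials in $z,\bar z$. With $L=\max L_\nu$, write

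$$
w_{\nu,k}=W_{\nu,k}(z)+\lambda^{1-k/(L+1)}y_{\nu,k}.
$$

Then $y_{\nu,k}'=-\nu y_{\nu,k}+o(1)$. Put $z_i=r_ie^{\mathrm i\vartheta_i}$. One averaging transformation removes the nonconstant harmonics at order $\lambda$. It brings the system to the form of Lemma 5, with slow field

$$
r_i'=\operatorname{Re}\big(c_i\widehat{\mathcal N}_i(r)\big),\tag{A4}
$$

where $\widehat{\mathcal N}_i$ is the coefficient of $e^{\mathrm i\vartheta_i}$ in $\mathcal N$ on the graph. Since (A4) is linear in $\mathcal N$, it suffices to realize each field (A1).

*Realizing the monomials.* On the graph, $E_{\nu,k}$ is a homogeneous polynomial of degree $k$ whose coefficients are rational in $\nu$. A linear functional that vanishes on $E_{\nu,k}$ for all positive noninteger $\nu$ vanishes identically in $\nu$. Every residue $\mathcal E$ in $\nu$ therefore lies in the complex span of these values. They are real polynomials, so $\mathcal N=2\operatorname{Re}(t\mathcal E)$ is admissible for every $t\in\mathbb C$.

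Let $e_1,\dots,e_n$ be the standard basis of $\mathbb Z^n$. The polynomial $W_{\nu,k}$ is a sum over lattice paths of $k$ steps starting at $0$. A step $e_i$ contributes $z_i$, and a step $-e_i$ contributes $\bar z_i$. Each position $v$ reached after a step contributes $(\nu+\mathrm i\omega\cdot v)^{-1}$. Accordingly, $E_{\nu,k}$ is a sum over ordered pairs of paths of total length $k$. The harmonic of a term is the sum of the two endpoints.

Fix a nonzero vector $m$ with nonnegative integer entries, and put $k=2|m|-1$, where $|m|=\sum m_i$. Let $\mathcal E$ be the residue at $\nu=-\mathrm i\omega\cdot m$. By rational independence, a pair of paths contributes only if one of them visits $m$. This takes at least $|m|$ steps.

For the harmonic to be $\pm e_i$, the remaining steps, at most $|m|-1$ in number, must add up to $\pm e_i-m$. This is possible only for the plus sign and $m_i\ge1$. In that case one path rises monotonically to $m$, and all remaining steps are negative.

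Every such term has the monomial $z^m\bar z^{m-e_i}$ and a simple pole. Each of its other positions satisfies $v\le m$ componentwise and $v\ne m$, and so contributes to the residue the factor

$$
\frac1{\mathrm i\omega\cdot(v-m)}\in\mathrm i\,\mathbb R_{>0}.
$$

There are $k-1$ such factors in every term, so no cancellation occurs. Thus

$$
\widehat{\mathcal N}_i=t\,C_{m,i}\,r^{2m-e_i}\quad\text{if }m_i\ge1,\qquad \widehat{\mathcal N}_i=0\quad\text{otherwise},
$$

with real $C_{m,i}\ne0$.

Take $m=pe_i+qe_j$. By (A3), we can choose $t$ with $\operatorname{Re}(c_jt)=0$ and $C_{m,i}\operatorname{Re}(c_it)=1$. Then (A4) is exactly (A1). We can therefore realize $X_1$, and Lemma 5 proves the claim.

**Step 4: Quadratic systems.** For each rate $\nu$ in (A2), choose $L_\nu$ distinct values $b\in(0,0.01)$. Consider

$$
y_{\nu,b}'=1-\nu y_{\nu,b}+b\,\xi\,y_{\nu,b},\qquad
\xi'=\mu_0+m_0\xi-2\xi^2+\sum_{\nu,b}\gamma_{\nu,b}\,y_{\nu,b}^2 .\tag{A5}
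$$

For small $\varrho>0$, make the substitution

$$
\xi=\varrho\zeta,\qquad \nu y_{\nu,b}=\sum_{k=0}^{L_\nu}(\varrho b)^kw_{\nu,k},
$$

which is invertible by the Vandermonde determinant. For the same reason, we can solve

$$
\nu^{-2}\sum_b\gamma_{\nu,b}\,b^k=\varrho^{1-k}m_{\nu,k}\qquad(1\le k\le L_\nu),
$$

with $\gamma_{\nu,b}=O(\varrho^{1-L_\nu})$. Set $\mu_0=-\sum\gamma_{\nu,b}/\nu^2$.

In the equation for $\nu y_{\nu,b}$, the only term not accounted for by (A2) is $(\varrho b)^{L_\nu+1}\zeta w_{\nu,L_\nu}$. It changes $w_{\nu,k}'$ by $O(\varrho^{L_\nu+1-k})$. Also,

$$
(\nu y_{\nu,b})^2=1+\sum_{k=1}^{L_\nu}(\varrho b)^kE_{\nu,k}+O(\varrho^{L_\nu+1}).
$$

Hence (A5) becomes (A2), with errors $O(\varrho)$ in $C^1$ on compact sets. For small $\varrho$ it has an expanding trap, on which $\nu-b\xi\ge\nu/2$.

**Step 5: The prescribed coefficients.** For each $b\in(0,0.01)$, the equation $b(\Delta)=b$ has the two solutions

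$$
\Delta=\pm\sqrt{\frac{2+b}{2-b}},\qquad 1<|\Delta|<1.01 .
$$

By (5), $h(\Delta)\ne0$ at both, and $d(\Delta)$ takes opposite signs at the two. After an arbitrarily small change of the coefficients, we may therefore assume that

$$
\gamma_{\nu,b}=\Gamma^{-4}\,n_{\nu,b}\,d(\Delta_{\nu,b})\,h(\Delta_{\nu,b})^2,
$$

with positive integers $n_{\nu,b}$ and one large number $\Gamma$.

Replace $y_{\nu,b}$ by $n_{\nu,b}$ copies obeying the same equation, and replace $y_{\nu,b}^2$ by the mean of their squares. The deviations $y^\perp$ of the copies from their means satisfy $(y^\perp)'=-(\nu-b\xi)y^\perp$. They enter $\xi'$ only quadratically. The product of the old trap with a small ball in $y^\perp$ is thus expanding for the form $Q-|\delta y^\perp|^2$.

Enumerate all copies by $j=1,\dots,M$, put

$$
Z=\Gamma(\xi-m_0/4),\qquad K_j=h(\Delta_j)\,y_j/\Gamma,
$$

and multiply the vector field by $\Gamma$. The result is (4), with $\mu=\Gamma^2(\mu_0+m_0^2/8)$ and $\nu_j=\Gamma(\nu-bm_0/4)$. A final small perturbation makes the $\Delta_j$ rationally independent and preserves the expanding trap. This proves Proposition 2. ∎
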